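# A Characterization of Dirichlet Mixtures with Application to Equivalent Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which priors for a discrete Bayesian network satisfy global and local parameter independence *given a finite hidden variable*, when each network structure may use a different hidden variable. With no regularity assumption, we show that such a prior consists of finitely many atoms and a finite linear combination of Dirichlet kernels and their derivatives with respect to the exponents. Among smooth positive priors, exactly those that come from an equivalent database qualify.

## 1 Introduction

Bayesian scores for discrete networks are usually derived from two assumptions about the prior [HGC95]. Parameter independence says that the conditional distributions which make up a network are mutually independent. Hypothesis equivalence says that equivalent networks describe one and the same prior.

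Geiger and Heckerman showed that a positive pdf satisfying both assumptions must be Dirichlet [GH95, GH97]. Járai studied the regularity of their functional equation [Ja98], and the method of moments later removed the need for a pdf [BW09, MW16]. Other work drops local independence [RG01], restricts the edge directions [MW16], or treats related families on trees [GSW26]. All these results assume unconditional independence.

A Dirichlet prior has only one equivalent sample size. The remedy proposed in [GH95, Section 3] is an *equivalent database*: the user describes her knowledge by imaginary cases, which may be incomplete. The resulting prior is a finite mixture of Dirichlet distributions, and parameter independence is lost. But something is retained. Given the missing entries of the database, the parameters of every complete network are independent again, so every score is a finite sum of products of local terms. We ask whether anything else has this property. Is the remedy as inevitable as the prior it repairs?

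The question can be stated in statistical terms. Let $s$ and $t$ have $k\ge2$ and $n\ge2$ values, with positive joint probabilities $\theta_{ij}$. Put

$$x_i=\sum_j\theta_{ij},\qquad y_j=\sum_i\theta_{ij},\qquad p_{ij}=\theta_{ij}/x_i,\qquad q_{ij}=\theta_{ij}/y_j .$$

The parameters of the network $s\to t$ are the *row blocks* $x,p_1,\dots,p_k$, where $p_i=(p_{ij})_j$. Those of $t\to s$ are the *column blocks* $y,q_1,\dots,q_n$, where $q_j=(q_{ij})_i$. We assume that the row blocks are independent given some finite-valued variable, and that the column blocks are independent given another.

If one hidden variable served both networks, the known characterizations would apply to each of its states. The problem does not reduce to this case. Consider the pdf proportional to

$$-\log\theta_{11}=-\log x_1-\log p_{11}=-\log y_1-\log q_{11}. \tag{1}$$

A binary hidden variable suffices for each network, yet this pdf is not a finite linear combination of Dirichlet pdfs.

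We prove that, apart from atoms, logarithms and complex exponents are the only additions needed. We know of no earlier result on this question, even for binary hidden variables. Section 2 states the theorems, Section 3 applies them to learning, and the appendix contains their proofs.

## 2 Background and Technical Summary

Let $\Delta_l$ be the open simplex of positive vectors of length $l$ that sum to 1, and let $\Delta=\Delta_{kn}$. Write $[u]$ for the normalization of a positive vector $u$. Under the componentwise operation $(u,v)\mapsto[uv]$, the simplex is a group, which logarithms identify with $\mathbb R^l$ modulo the constant vectors. Translations always refer to this group. Its Haar measure is $\lambda=du/\prod u_i$.

Since $d\theta=\prod_i x_i^{n-1}\,dx\prod_i dp_i$, the measure $\lambda$ on $\Delta$ is the product of the Haar measures of the row blocks. The same holds for the column blocks. We take densities with respect to $\lambda$, so no Jacobians appear.

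A *monomial* in positive quantities $u_1,\dots,u_l$ is a function

$$u^\alpha(\log u)^\nu=\prod_i u_i^{\alpha_i}(\log u_i)^{\nu_i},\qquad \alpha_i\in\mathbb C,\quad \nu_i\in\mathbb N=\{0,1,\dots\}.$$

A Dirichlet density is proportional to $\theta^\alpha$ with $\alpha>0$. Let $\mathcal Q$ be the space of finite sums

$$F(\theta)=\sum_{\alpha,\nu}c_{\alpha\nu}\,\theta^\alpha(\log\theta)^\nu . \tag{2}$$

We call $F$ *quasi-Dirichlet* if it is real and has such a representation with every $\operatorname{Re}\alpha_{ij}>0$.

A finite measure $\pi$ on $\Delta$ is *$m$-separable* if

$$\pi=\sum_{r=1}^m a_r\otimes b_{r1}\otimes\cdots\otimes b_{rk}=\sum_{s=1}^m c_s\otimes d_{s1}\otimes\cdots\otimes d_{sn}, \tag{3}$$

where the factors are finite nonnegative measures on the row blocks and the column blocks, respectively. It is *separable* if this holds for some $m$. For a prior, this is the assumption of Section 1.

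**Lemma 1** *If $F$ is quasi-Dirichlet, then $(F+K\prod\theta_{ij}^{\varepsilon})\lambda$ is separable for some $\varepsilon,K>0$.*

**Proof:** Take $\varepsilon$ below every $\operatorname{Re}\alpha_{ij}$. Substitute $\theta_{ij}=x_ip_{ij}$ in $F/\prod\theta_{ij}^\varepsilon$, expand, and take real parts. The result is a finite sum of positive multiples of products $u_0\cdots u_k$, where each $u_i$ is a real function of one row block and $|u_i|\le1$. Now

$$1+u_0\cdots u_k=2^{-k}\sum\prod_i(1+\sigma_iu_i),$$

where the sum is over signs $\sigma_i$ whose product is 1. Hence, for all large $K$, the function $K+F/\prod\theta_{ij}^\varepsilon$ is a sum of products of bounded nonnegative factors. Multiply by $\prod\theta_{ij}^\varepsilon$, which is a product of integrable factors. The columns are treated alike. □

Point masses are separable as well. Our main result is that these examples span all separable priors.

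**Theorem 2** *Every separable probability measure on $\Delta$ is the sum of a finitely supported measure and a measure $F\lambda$ with $F$ quasi-Dirichlet.*

The number of hidden states also limits the size of $F$. Say that $F$ has *length* at most $T$ if $F=\sum_{t=1}^T\theta^{\alpha_t}R_t(\log\theta)$, with unrestricted complex vectors $\alpha_t$ and polynomials $R_t$ of degree at most $T$.

**Theorem 3** *For all $k,n,m$ there is a number $T$ such that, for every $m$-separable prior, the function $F$ of Theorem 2 has length at most $T$.*

For a prior with a density, Eq. 3 is the functional equation

$$F=\sum_{r=1}^m a_r(x)\prod_i b_{ri}(p_i)=\sum_{s=1}^m c_s(y)\prod_j d_{sj}(q_j). \tag{4}$$

The equation of [GH95] is the case $m=1$, which becomes linear when logarithms are taken. That device is unavailable for $m>1$. We keep the classical plan of first improving regularity and then deriving differential equations [Ac66], and we work with finite-dimensional spaces of factors, as is usual for Levi-Civita's equation.

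We first show that integrable solutions are analytic. The main observation is then that, when one cell tends to zero, only one block of each network approaches the boundary. Eq. 4 is linear in the factors of those two blocks, and this gives a differential equation with a regular singular point. Letting a whole row tend to zero then identifies the factors. A limit of the same kind handles singular priors.

## 3 Implications for Learning

An incomplete imaginary database is partial information about a complete one. More generally, call a *report* any event whose probability, given a complete database of a fixed size, does not depend on $\theta$. The following corollary shows that, within a large class of priors, an equivalent database in this sense is inevitable.

**Corollary 4** *Let $\pi=h\,\pi_0$ be a prior, where $\pi_0$ is Dirichlet and $h$ is positive and infinitely differentiable on the closed simplex. The following are equivalent:*

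1. *$\pi$ is separable;*
2. *$h$ is a polynomial;*
3. *$\pi$ is the posterior of $\pi_0$ given a report on a finite database;*
4. *$\pi$ is a finite mixture of Dirichlet distributions.*

**Proof:** Statement 1 gives $h\in\mathcal Q$ by Theorem 2, and Lemma 12(b) of the appendix then gives statement 2.

Assume statement 2, and make $h$ homogeneous using $\sum\theta_{ij}=1$. Pólya's theorem says that a form which is positive on the closed simplex has positive coefficients after multiplication by a high power of $\sum\theta_{ij}$ [HLP52, Theorem 56]. Thus $h=\sum_{|\nu|=N}w_\nu\binom N\nu\theta^\nu$ with $w_\nu>0$. A report on $N$ cases that has probability $w_\nu/\max w$ when the counts are $\nu$ gives statement 3.

Conditioning on the counts gives statement 4. Statement 4 implies statement 1 because $\theta^\alpha$ factors in both networks. □

Theorem 2 also limits how confidence can vary across a network. Give the blocks of $s\to t$ independent Dirichlet priors with unrelated sample sizes. Then $F\propto\theta^\alpha\prod x_i^{\delta_i}$, where $\delta_i$ is the prior count of the $i$th value of $s$ minus the sample size of $p_i$. By Theorem 2 and Lemma 6, separability forces every $\delta_i$ to be a nonnegative integer. Expanding the powers proves the converse. So the extra confidence must concern the marginal, and it must amount to whole cases in which $t$ is missing.

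For every separable prior the score has a closed form. If the observed counts are $N_{ij}$, then a term of Eq. 2 contributes

$$c_{\alpha\nu}\,\frac{\partial^{\nu}}{\partial\alpha^{\nu}}\,\frac{\prod\Gamma(\alpha_{ij}+N_{ij})}{\Gamma\big(\sum(\alpha_{ij}+N_{ij})\big)}$$

to the marginal likelihood. By Theorem 3, a fixed number of hidden states leaves only a bounded number of hyperparameters in the density, although each side of Eq. 4 alone contains arbitrary functions.

The results extend to any number of variables. Take two complete networks in which some nonempty proper subset of the variables comes first in one order and last in the other. An order and its reverse will do. Merge this subset into $s$ and the remaining variables into $t$. The row blocks are functions of disjoint groups of parameter vectors of the first network, and the column blocks are such functions for the second. Hence parameter independence given finite hidden variables in these two networks implies Eq. 3 for the joint table.

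## 4 Discussion

By Lemma 1, the separable priors span exactly the space of finitely supported signed measures plus quasi-Dirichlet densities. By Lemma 6, neither logarithms nor complex exponents can be removed from this description. In particular, the pdf of Eq. 1 is not a finite combination of Dirichlet pdfs.

The conclusion is not a formal consequence of the case $m=1$. For the linear change of variables $(u,v)\mapsto(u+v,u-v)$, one product on each side leads to Gaussian functions, whereas sums of products admit theta functions [Bo95]. Our proof excludes such new functions by using the boundary of the simplex.

Two questions remain open. The proof of Theorem 3 gives no explicit value of $T$. Also, outside the setting of Corollary 4, we have not determined exactly which nonnegative quasi-Dirichlet densities are separable.

## Appendix: Proofs

### Preliminary Lemmas

We write $z$ for a block and $z'$ for the remaining blocks of the same network. A *$z$-axis* is a level set of $z'$. Every statement has a mirror image, with rows and columns exchanged, which we use freely.

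**Lemma 5** *(a) No nonzero complex covector is a combination of the differentials of one row block and also of those of one column block. Hence a row block and a column block together define a submersion.*

*(b) A move along an axis of one network changes at least two blocks of the other.*

**Proof:** Write the covector as $\sum\xi_{ij}d\theta_{ij}$ with $\sum\xi_{ij}\theta_{ij}=0$. If it comes from $x$, then $\xi$ is constant along rows. If it comes from $p_i$, then $\xi$ vanishes outside row $i$. Either condition, combined with either mirror condition, forces $\xi=0$.

Moving $x$ changes every $q_j$. Moving $p_i$ changes at least two cells of row $i$ and no cell of another row, so it changes at least two of the $q_j$. □

**Lemma 6** *Let $u_1,\dots,u_l$ be nonconstant, pairwise nonproportional affine functions that are positive on an open set. Monomials in $u$ with distinct pairs $(\alpha\bmod\mathbb Z^l,\nu)$ are linearly independent over the rational functions.*

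**Proof:** Suppose $\sum R_{\alpha\nu}u^\alpha(\log u)^\nu=0$ with polynomials $R_{\alpha\nu}$. Analytic continuation around a generic point of the complex hyperplane $u_j=0$ adds $2\pi\mathrm i$ to $\log u_j$ and leaves the other logarithms unchanged. So at each point,

$$\sum R_{\alpha\nu}u^\alpha e^{2\pi\mathrm i\,\alpha\cdot\kappa}(\log u+2\pi\mathrm i\kappa)^\nu=0\qquad\text{for all }\kappa\in\mathbb Z^l .$$

Distinct characters of $\mathbb Z^l$ are linearly independent over the polynomials in $\kappa$. Hence every $R_{\alpha\nu}$ vanishes. □

The lemma applies to the list of all $\theta_{ij}$, $x_i$ and $y_j$.

Now let $F$ satisfy Eq. 4 almost everywhere, with integrable factors. For each block $z$, write

$$F=\sum_{r=1}^{r_z}v_r(z)\,\Phi_r(z') \tag{5}$$

with $r_z\le m$ minimal. Both families are then linearly independent. Let $V_z$ be the span of the $v_r$. Each element of $V_z$ equals $\int F\varphi(z')\,d\lambda(z')$ for some $\varphi\in C_c^\infty$. By linear algebra, $F$ lies in the tensor product of the spaces $V_z$ of either network.

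### Differentiability

**Lemma 7** *All elements of the spaces $V_z$ have infinitely differentiable versions.*

**Proof:** Let $\omega(g,\delta)$ be the supremum of the $L^1$ distances between $g$ and its translates by at most $\delta$. Let $\Omega(\delta)$ be the sum of $\omega(g,\delta)$ over fixed bases of all $V_{p_i}$ and $V_{q_j}$. We first show that $\Omega(\delta)=O(\delta)$.

An element of $V_{p_1}$ is a finite sum of functions $T_\varphi(c,D)$, defined by

$$\int\psi\,T_\varphi(c,D)\,d\lambda=\int\psi(p_1)\,\varphi\,c(y)\,D(q)\,d\lambda\qquad\text{for all test functions }\psi .$$

Here $c\in V_y$, the function $D$ is a product of basis elements of the $V_{q_j}$, and $\varphi$ is a smooth compactly supported function of $(x,p_2,\dots,p_k)$. Clearly $\|T_\varphi(c,D)\|_1\le\|\varphi\|_\infty\|c\|_1\|D\|_1$.

Let $Y_j$ be the vector field that translates $y$ in direction $j$, and let $R_j$ translate $q_j$ in direction 1, with the other column blocks fixed. Both fields preserve $\lambda$. Since $p_1=[(y_jq_{1j})_j]$, we have $Y_j\psi=\partial_j\psi$ and $R_j\psi=(1-q_{1j})\partial_j\psi$. With $\tilde\varphi=\varphi/(1-q_{1j})$, integration by parts gives

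$$\begin{aligned}\partial_jT_\varphi(c,D)&=T_\varphi(Y_jc,D)+T_{Y_j\varphi}(c,D),\\ \partial_jT_\varphi(c,D)&=T_{\tilde\varphi}(c,R_jD)+T_{R_j\tilde\varphi}(c,D).\end{aligned} \tag{6}$$

All four weights are bounded. Indeed, both fields change the logarithms of all cells at bounded rates, and $1-q_{1j}\ge\theta_{2j}$ is bounded below on the support of $\varphi$.

Split $c=c'+c''$ with $c'\in C_c^\infty$ and $\|c''\|_1\le\varepsilon$. Let $D_\delta$ be the mollification of $D$ at scale $\delta$, so that $\|D-D_\delta\|_1+\delta\|\nabla D_\delta\|_1\le K\omega(D,\delta)$. Apply the first line of Eq. 6 to $(c',D)$, the second line to $(c'',D_\delta)$, and the $L^1$ bound to $(c'',D-D_\delta)$. We obtain

$$\omega(T_\varphi(c,D),\delta)\le K_\varepsilon\delta+K\varepsilon\,\omega(D,\delta),$$

where $K$ does not depend on $\varepsilon$. Also $\omega(D,\delta)\le K\Omega(\delta)$. Summing over the bases gives $\Omega(\delta)\le K_\varepsilon\delta+K\varepsilon\Omega(\delta)$ with new constants. Taking $\varepsilon$ small proves $\Omega(\delta)=O(\delta)$.

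Say that a function has *order $l$* if its distributional derivatives up to order $l$ are locally finite measures. We have shown that $V_{p_i}$ and $V_{q_j}$ have order 1. Suppose they have order $l\ge1$.

An element of $V_x$ is a sum of $x$-marginals of functions $\varphi(p)c(y)D(q)$. With $y,q_2,\dots,q_n$ fixed, $x$ is an invertible affine function of $q_1$. So derivatives in $x$ can be moved onto $D$ by parts, and $V_x$ has order $l$. By symmetry so does $V_y$. Now use the first line of Eq. 6 once and the second line $l$ times. This shows that $V_{p_i}$ has order $l+1$, and likewise $V_{q_j}$. Induction and the Sobolev embedding finish the proof. □

### Analyticity

Use affine coordinates on each simplex. For a block $z$, let $H_z$ be the infinite matrix $(\partial_z^\alpha\partial_{z'}^\beta F)_{\alpha,\beta}$, indexed by multi-indices. By Eq. 5 its rank is at most $m$.

A *pattern* chooses the position of one square minor in each $H_z$. A smooth function or formal power series $F$ *fits* the pattern at $\theta^0$ if, in each $H_z$, the chosen minor is nonzero at $\theta^0$ and all larger minors vanish identically near $\theta^0$.

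**Lemma 8** *Fix $\theta^0$ and a pattern. There are a number $N$ and a rational map $\Psi$ such that, for every $F$ that fits, the vector $U$ of its derivatives of order less than $N$ satisfies $\nabla U=\Psi(\theta,U)$. The map $\Psi$ is regular at $(\theta^0,U)$ whenever the chosen minors are nonzero. Consequently $F$ is analytic near $\theta^0$ and is determined by $U(\theta^0)$.*

**Proof:** Let $L$ bound $|\alpha|$ and $|\beta|$ in the chosen minors. For $|\alpha|,|\beta|>L$, border the chosen minor of $H_z$ with row $\alpha$ and column $\beta$. The bordered minor vanishes. Hence $\partial_z^\alpha\partial_{z'}^\beta F$ is a polynomial in derivatives of lower total order, divided by the chosen minor.

The principal symbols of these operators at $\theta^0$ are $\xi_z^\alpha\xi_{z'}^\beta$. As $z$, $\alpha$ and $\beta$ vary, they span a homogeneous ideal. A common complex zero has $\xi_z=0$ or $\xi_{z'}=0$ for every $z$. It therefore comes from a single block in each network, and is zero by Lemma 5(a).

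By the Nullstellensatz, the ideal contains all forms of some degree $N$. Choose operators of order $N$ from our list whose symbols are a basis of these forms at $\theta^0$, and hence nearby. Solving for the derivatives of order $N$ gives $\Psi$.

Finally, $U(\theta^0+\tau h)$ solves an ordinary differential equation in $\tau$ that is analytic in all its arguments, including the parameter $h$. Its unique solution, smooth or formal, is analytic in $h$ at $\tau=1$ for small $h$. □

**Lemma 9** *All elements of the spaces $V_z$ are real analytic.*

**Proof:** The ranks of the $H_z$ are bounded and lower semicontinuous, so they are locally constant on a dense open set $O$. By Lemma 8, $F$ is analytic on $O$.

Fix $z$. Choose nonempty open sets $N_1,\dots,N_{r_z}$ such that $\det(\Phi_r(z'_l))\ne0$ whenever $z'_l\in N_l$. Any such slices $F(\cdot,z'_l)$ span $V_z$. Given a nonempty open set of values of $z$, we can shrink it $r_z$ times and choose the $z'_l$ so that all these slices over the smaller set lie in $O$. Thus $V_z$ is analytic on a dense open set $O_z$.

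Now fix any value $z_0$ of $z$. On the set $z=z_0$, every block of the other network is an open map, by Lemma 5(a). So for a dense open set of $z'$, all those blocks lie in their sets of analyticity, and $F$ is analytic near $(z_0,z')$. Choosing the $z'_l$ in this set shows that $V_z$ is analytic near $z_0$. □

### The General Solution

In this subsection $F$ is any complex-valued solution of Eq. 4 with analytic factors. Integrability is not used. We regard functions on simplices as functions of positive vectors or matrices, homogeneous of degree zero.

A function of $w>0$ has a *regular expansion* if, for small $w$, it is a finite sum of terms $w^\gamma(\log w)^lh(w)$ with $h$ analytic at 0. After each $h$ is expanded in powers of $w$, the coefficient of each $w^\gamma(\log w)^l$ is uniquely determined.

**Lemma 10** *Let $d\in V_{q_j}$, and let $v$ be a positive vector of length $k-1$. Then $g(w)=d(w,v)$ has a regular expansion.*

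**Proof:** Take $j=1$ and use Eq. 5 with $z=q_1$. Let $W(w,\tau,Z)$ be the matrix whose first column is $(w,\tau v)$ and whose other columns form a positive matrix $Z$. Its blocks $z'=(y,q_2,\dots,q_n)$ are analytic in $(w,\tau)$ near $(0,1)$, and at $(0,1)$ they take all values as $Z$ varies. So we can choose matrices $Z_l$ for which the square matrix of values of the $\Phi_r$ is invertible at $(0,1)$. Hence $d(w,\tau v)$ is a combination of the values $F(W(w,\tau,Z_l))$, with coefficients analytic near $(0,1)$.

Expand these values in the row blocks. The block $p_1$ does not depend on $\tau$. The other row blocks remain inside their simplices at $w=0$, so their factors are analytic near $(0,1)$. Therefore

$$g(w/\tau)=d(w,\tau v)=\sum_{l=1}^Mh_l(w,\tau)\,\beta_l(w),$$

where the $h_l$ are analytic near $(0,1)$ and the $\beta_l$ are functions of $w>0$.

Apply $(-\tau\partial_\tau)^i$ at $\tau=1$. This gives $(w\partial_w)^ig=\sum_lh_{il}(w)\beta_l(w)$, where each $h_{il}$ lies in the ring $\mathbb C\{w\}$ of convergent power series. That ring is Noetherian, so some vector $(h_{Nl})_l$ is a combination of the preceding ones. Thus, for small $w$,

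$$(w\partial_w)^Ng=\sum_{i<N}e_i(w)\,(w\partial_w)^ig,\qquad e_i\in\mathbb C\{w\}.$$

This equation has a regular singular point at 0. By the Frobenius theory, all its solutions have regular expansions [CL55, Chapter 4]. □

**Lemma 11** *$F\in\mathcal Q$.*

**Proof:** *The conditionals.* Consider the matrix with first row $\varepsilon p$, where $p\in\Delta_n$, and remaining rows $Z$. Its blocks $x,p_2,\dots,p_k$ do not depend on $p$, and they take all values as $(\varepsilon,Z)$ varies. Eq. 5 for $z=p_1$ reads

$$F(\varepsilon p;Z)=\sum_rv_r(p)\,\Phi_r(\varepsilon,Z). \tag{7}$$

Fix $Z$ and expand the left side in the column blocks. Lemma 10 applies to each factor $d(\varepsilon p_j,Z_{\cdot j})$, where $p_j$ here denotes a coordinate of $p$. Each factor $c(y)$ is analytic at $\varepsilon=0$, and its Taylor coefficients are polynomials in $p$. So the left side has a regular expansion in $\varepsilon$, and each of its coefficients $E_{\gamma l}(p;Z)$ is a finite combination of monomials in $p$.

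Evaluating Eq. 7 at suitable values of $p$ and solving shows that each $\Phi_r(\cdot,Z)$ has a regular expansion. Call its coefficients $\Phi_{r\gamma l}(Z)$. Then

$$E_{\gamma l}(\cdot\,;Z)=\sum_r\Phi_{r\gamma l}(Z)\,v_r .$$

As $\gamma$, $l$ and $Z$ vary, the vectors $(\Phi_{r\gamma l}(Z))_r$ span $\mathbb C^{r_z}$. Otherwise one nontrivial combination of the $\Phi_r$ would vanish, for every $Z$, at all small $\varepsilon$. By analyticity it would vanish identically, contrary to linear independence. Hence each $v_r$ is a finite combination of monomials in $p$. The same conclusion holds for all $V_{p_i}$ and $V_{q_j}$.

*The marginals.* Since $q_{ij}=x_ip_{ij}/y_j$, we now know that $F$ is a finite sum of terms

$$(\text{monomial in }x)\cdot(\text{monomial in the }p_{ij})\cdot g(y),\qquad y=\sum_ix_ip_i,$$

with $g$ analytic. Differentiate any number of times in $p_1,\dots,p_k$, and set every $p_i$ equal to the uniform vector. Then $y$ is uniform whatever $x$ is, so the result is a finite combination of monomials in $x$. These derivatives span $V_x$, because the $\Phi_r$ in Eq. 5 are analytic and linearly independent. The same argument applies to $V_y$.

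*Comparison.* Thus $F$ is a combination of monomials in the $\theta_{ij}$ and $x_i$, and also of monomials in the $\theta_{ij}$ and $y_j$. Group the terms of both representations as in Lemma 6 and compare them. Only monomials in $\theta$ survive, with rational coefficients. The denominator of each coefficient divides a product of powers of the $\theta_{ij}$ and $x_i$. It also divides a product of powers of the $\theta_{ij}$ and $y_j$. By unique factorization it involves only the $\theta_{ij}$. □

### The Joint Distribution

**Lemma 12** *Let $F\in\mathcal Q$ be real.*

*(a) If $F$ is $\lambda$-integrable, then it is quasi-Dirichlet.*

*(b) If $F$ is infinitely differentiable on the closed simplex, then it is a polynomial.*

**Proof:** Group terms and remove common factors to write $F=\sum_tP_t(\theta)\,\theta^{\alpha_t}(\log\theta)^{\nu_t}$. Here the pairs $(\alpha_t\bmod\mathbb Z^{kn},\nu_t)$ are distinct, and no polynomial $P_t$ vanishes identically on a facet.

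Fix a cell $e$. Put $\theta_e=w$, and write the other cells as $(1-w)\eta$ with $\eta\in\Delta_{kn-1}$. In any nonempty subsum, let $\sigma$ be the least $\operatorname{Re}\alpha_{te}$, and let $M$ be the largest $\nu_{te}$ among the terms attaining it. As $w\to0$, the subsum equals

$$w^\sigma(\log w)^M\Big(\sum_\tau C_\tau(\eta)\,w^{\mathrm i\tau}+o(1)\Big), \tag{8}$$

where $\tau$ ranges over the imaginary parts of the leading exponents. By Lemma 6 on the facet, each $C_\tau$ is a nonzero analytic function. So for almost every $\eta$, the inner sum is a nonzero trigonometric polynomial in $\log w$. It is bounded away from zero on a set of infinite $dw/w$ measure near 0, and it has a limit only if it is constant.

For (a), apply Eq. 8 to the whole sum. Integrability forces $\sigma>0$ for every $e$. Expanding the $P_t$ only raises exponents.

For (b), remove the terms with $\alpha_{te}\in\mathbb N$ and $\nu_{te}=0$, which are smooth at $w=0$. If any terms remain, their sum is smooth at $w=0$, and by Eq. 8 it is not flat for almost every $\eta$. So it is asymptotic to $Cw^l$ with $C\ne0$ and $l\in\mathbb N$. Eq. 8 then requires a remaining term with $\alpha_{te}=l$ and $\nu_{te}=0$, a contradiction. Since $e$ was arbitrary, $F$ is a polynomial. □

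Lemmas 7, 9, 11 and 12(a) prove Theorem 2 for absolutely continuous priors.

### Priors Without a Density

Split each factor in Eq. 3 into its absolutely continuous and singular parts. A product is absolutely continuous if all its factors are, and singular if one factor is singular. Hence the absolutely continuous part of $\pi$ is $m$-separable, and its singular part is separable. The next two lemmas show that the singular part has finite support, which completes the proof of Theorem 2.

**Lemma 13** *The support $S\subseteq\Delta$ of a separable measure is finite or equals $\Delta$.*

**Proof:** Call a product of closed sets, one for each block of a network, a *box*. In each network, $S$ is a finite union of boxes. Suppose $S$ is infinite, and let $S'$ be its set of accumulation points in $\Delta$.

Some row axis contains infinitely many points of $S$. If it is an $x$-axis, then some column box has an infinite $q_1$-factor. So by symmetry we may assume that it is a $p_i$-axis. On that axis, $y$ is injective and stays in a compact subset of $\Delta_n$. Hence the $y$-factor of some column box has an accumulation point, and $S'\ne\emptyset$.

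Suppose $S'\ne\Delta$. In logarithmic coordinates, let $\theta^0$ be a point of $S'$ nearest to some point outside $S'$. All limit directions of $S'$ at $\theta^0$ then lie in a closed half-space.

Call a nonzero tangent vector *good* if it is a limit direction of a sequence in $S$ that tends to $\theta^0$ along an axis. Good vectors exist: take a sequence of distinct points tending to $\theta^0$ within one box, and reset all blocks but a varying one to their values at $\theta^0$.

Let $h$ be good. Pass to a subsequence that lies in one box of the other network. By Lemma 5(b), we may assume that two fixed blocks of that network differ from their values at $\theta^0$ throughout. The projection of a term of the sequence onto any axis of that network through $\theta^0$ lies in $S$. It even lies in $S'$, since another varying block can be perturbed within the box. Thus *every nonzero component of $h$ in the other network is good and is a limit direction of $S'$.*

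Represent tangent vectors as perturbations of $\log\theta$, modulo constants. With $E_{ij}$ the unit matrices, put

$$P_{ij}=E_{ij}-p_{ij}\sum_lE_{il},\qquad Q_{ij}=E_{ij}-q_{ij}\sum_lE_{lj}.$$

If $h$ is supported on row $i$, its $q_j$-component is $h_{ij}Q_{ij}$, and the mirror statement holds for columns. So, from any good vector, taking components leads to some $\pm Q_{ij}$. Up to positive factors, further steps lead

- from $Q_{ij}$ to $P_{ij}$, and to $-P_{i'j}$ for $i'\ne i$;
- from $P_{ij}$ to $Q_{ij}$, and to $-Q_{ij'}$ for $j'\ne j$.

If $k\ge3$, a circuit through three rows reverses the sign. If $k=2$, the $x$-component of $Q_{ij}$ is a positive multiple of $\sum_lE_{il}$, whose $q_{j'}$-component is $+Q_{ij'}$. In both cases we reach all $\pm P_{ij}$ and $\pm Q_{ij}$. These vectors span $\ker dx+\ker dy$, which is the whole tangent space by Lemma 5(a). They cannot all lie in a half-space. □

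**Lemma 14** *A separable measure $\pi$ with support $\Delta$ is not singular.*

**Proof:** Discard the zero terms of Eq. 3. Choose a nonempty open set $U$ on which each $c_s$ either vanishes or has full support. Choose an open set $P$ likewise for the $b_{r1}$. Until the last step, sums run over the indices whose factors do not vanish on these sets.

Put $u=(q_{11},\dots,q_{1n})/\varepsilon$ and $\xi=x_1/\varepsilon$. The map

$$(y,u)\mapsto(y,\xi,p_1)=(y,\ y\cdot u,\ [yu])$$

is a diffeomorphism that does not depend on $\varepsilon$. Let $\bar y$ be the normalized vector of column sums of rows $2,\dots,k$. It is a function of $x,p_2,\dots,p_k$, and $\|y-\bar y\|_\infty\le\varepsilon\xi$.

On $\{y\in U\}$, the law of $(y,u)$ has the form $\sum_sc_s\otimes G_{s\varepsilon}$. On $\{p_1\in P\}$, the law of $((\bar y,\xi),p_1)$ has the form $\sum_r\Gamma_{r\varepsilon}\otimes b_{r1}$. Put $G_\varepsilon=\sum_sG_{s\varepsilon}$. We write $\lesssim$ for inequality up to a constant factor, for all small $\varepsilon$.

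*Comparing masses.* Suppose that $y_0\in U$, that $y_0\cdot u_1=y_0\cdot u_2$, and that $[y_0u_1],[y_0u_2]\in P$. Let $E_2$ be a neighborhood of $u_2$. Choose small neighborhoods $N$ of $(y_0,y_0\cdot u_1)$ and $P_2$ of $[y_0u_2]$. Then choose still smaller neighborhoods $U_1$ of $y_0$ and $E_1$ of $u_1$. We get

$$G_\varepsilon(E_1)\lesssim\pi(y\in U_1,\,u\in E_1)\lesssim\sum_r\Gamma_{r\varepsilon}(N)\lesssim\pi((\bar y,\xi)\in N,\,p_1\in P_2)\lesssim G_\varepsilon(E_2).$$

Fix $u_0$ and distinct $y_0,y_1\in U$ with $[y_0u_0],[y_1u_0]\in P$. Any two points near $u_0$ are joined by two short steps of the kind just considered, one orthogonal to $y_0$ and one orthogonal to $y_1$. By compactness, a small closed ball $E_0$ about $u_0$ therefore satisfies $G_\varepsilon(E_0)\lesssim G_\varepsilon(E)$ for every nonempty open $E\subseteq E_0$. Also $G_\varepsilon(E_0)>0$ for small $\varepsilon$, because $\pi$ has full support.

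*Passing to the limit.* Divide by $G_\varepsilon(E_0)$. Along a sequence $\varepsilon\to0$, the $G_{s\varepsilon}$ converge weakly on $E_0$ to measures $G_s$ whose sum has full support in $E_0$.

Take a small open box $U_0\times I\times P_0$ in the coordinates $(y,\xi,p_1)$, with compact closure inside $\{y\in U,\ u\in\operatorname{int}E_0,\ p_1\in P\}$. As in the last two inequalities above, the normalized $\Gamma_{r\varepsilon}(U_0\times I)$ are bounded. So along a subsequence the $\Gamma_{r\varepsilon}$ have vague limits $\Gamma_r$ there. Since $y-\bar y\to0$,

$$\sum_sc_s(dy)\,G_s(du)=\sum_r\Gamma_r(dy,d\xi)\,b_{r1}(dp_1)\qquad\text{on the box}. \tag{9}$$

The left side has full support in the box.

*Finding a density.* Fix a nonzero $\chi\ge0$ in $C_c^\infty(I)$. Let $M_s(y)$ be the image of $\chi(y\cdot u)G_s(du)$ under $u\mapsto[u]$. It is Lipschitz in $y$ in total variation. Let $L_s(y)$ be its translate by $y$, restricted to $P_0$.

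Integrate Eq. 9 against $\chi(\xi)$ and disintegrate over $y$. For a dense set of $y\in U_0$, the span of the $L_s(y)$ then has a nonzero element in common with the span of the $b_{r1}|_{P_0}$.

The $L_s(y)$ are smooth in $y$ when tested against $C_c^\infty(P_0)$. So on some open set their rank is constant, both alone and together with the $b_{r1}|_{P_0}$. There the two spans intersect nontrivially, and the linear relations among these measures form a smooth vector bundle. Hence, near some point $y_2$, there are smooth coefficients with

$$\sum_s\sigma_s(y)L_s(y)=\sum_r\rho_r(y)\,b_{r1}|_{P_0}=:\beta(y)\ne0 .$$

Let $M=\sum_s\sigma_s(y_2)M_s(y_2)$. On $P_0$, the translate of $M$ by $y$ differs from $\beta(y_2)$ by $O(|y-y_2|)$ in total variation. So the first derivatives of $\beta(y_2)$ are measures, and $\beta(y_2)$ has a density of locally bounded variation. Thus some $b_{r1}$ has a nonzero absolutely continuous part.

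*Spreading the density.* Let $\pi'\le\pi$ be the $r$th row term of Eq. 3, with $b_{r1}$ replaced by this part. Whenever some blocks of a network have absolutely continuous laws under $\pi'$, the measure $\pi'$ remains dominated by that side of Eq. 3 after the singular parts of their factors are deleted.

For fixed $x,p_2,\dots,p_k$, the map $p_1\mapsto y$ is a local diffeomorphism. So $y$ is absolutely continuous under $\pi'$. For fixed $q_1,\dots,q_n$, the maps $y\mapsto p_i$ are diffeomorphisms, so every $p_i$ is absolutely continuous. For fixed $x$, the maps $(p_1,\dots,p_k)\mapsto q_j$ are submersions, so every $q_j$ is too. All column blocks are now absolutely continuous under $\pi'$. Hence $\pi'$ is a nonzero absolutely continuous measure dominated by $\pi$. □

### The Number of Terms

**Lemma 15** *Suppose $F$ is analytic near $\theta^0$ and every $H_z(\theta^0)$ has finite rank. Then $F$ is the restriction of an element of $\mathcal Q$.*

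**Proof:** Let $V_z$ now be the span of the germs $\partial^\beta_{z'}F$ on the $z$-axis through $\theta^0$. These spaces are finite-dimensional, and $F$ lies in their tensor product for either network.

The chain rule for relative entropy gives

$$\sum_{ij}\theta^0_{ij}\log(\theta^0_{ij}/\theta_{ij})=\sum_{\text{row blocks}}\ell_z(z)=\sum_{\text{column blocks}}\ell_z(z).$$

Here $\ell_z$ is a positive multiple of the relative entropy of $z^0$ with respect to $z$. It is convex and nonnegative, vanishes only at $z^0$, and has compact sublevel sets.

Let $\rho>0$ be the supremum of the numbers for which every $V_z$ extends analytically to $\{\ell_z<\rho\}$. Suppose $\rho$ is finite. The column representation extends $F$ to the open set on which all column terms are less than $\rho$.

This set contains the part $\{\ell_z\le\rho\}$ of every row axis through $\theta^0$. Indeed, on that axis the column terms sum to $\ell_z$, and away from $\theta^0$ at least two of them are positive, by Lemma 5(b). Differentiating in $z'$ therefore extends $V_z$ to a neighborhood of $\{\ell_z\le\rho\}$. The mirror argument extends the column spaces, which contradicts the choice of $\rho$.

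So all factors extend to their whole simplices. The two representations agree everywhere by analyticity, and Lemma 11 applies. □

**Proof of Theorem 3:** Fix $\theta^0$ and a pattern. By Lemma 8, a complex formal series that fits is determined by $U(\theta^0)$. Its coefficients are rational functions of $U(\theta^0)$, regular where the chosen minors are nonzero. The vanishing of the larger minors consists of polynomial conditions on these coefficients. So the vectors $U(\theta^0)$ of the series that fit form a locally closed algebraic set $X$.

A function of length at most $T$ can be written as $\sum_t(\theta/\theta^0)^{\alpha_t}R_t(\log(\theta/\theta^0))$. Its Taylor coefficients at $\theta^0$ are polynomials in the $\alpha_t$ and the coefficients of the $R_t$. By Chevalley's theorem, polynomial images of constructible sets are constructible. Hence the functions of length at most $T$ that fit give a constructible set $X_T\subseteq X$.

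Lemmas 8 and 15 show that $X=\bigcup_TX_T$. A countable cover of a complex variety by constructible sets has a finite subcover, by Baire's theorem and induction on dimension. So the functions that fit a given pattern at a given point have bounded length.

Now suppose that densities $F_1,F_2,\dots$ arising from $m$-separable priors have lengths tending to infinity. Any $r$ linearly independent analytic functions on a connected domain have a generalized Wronskian, involving derivatives of order less than $r$, that is not identically zero [BD10]. Apply this to both families in Eq. 5. It shows that each $F_l$ fits, on a dense open set, a pattern with all $|\alpha|,|\beta|<m$. By Baire's theorem, these sets have a common point $\theta^0$. There are only finitely many such patterns, so the lengths of the $F_l$ are bounded, a contradiction. □
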